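# Can a Predictor Be Recalibrated without Becoming Less Informative? A Tight Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Qian and Tang introduced the *informativeness gap*, the largest payoff advantage of one predictor over another across all normalized decision tasks. They observed that standard recalibration methods can open such a gap between a raw predictor and its recalibrated version, and they proposed a regularizer to shrink it. We determine how far any such remedy can go.

Suppose a binary predictor must be post-processed, using $n$ samples, to have expected calibration error at most $\alpha$. Up to logarithmic factors, the smallest gap that deterministic post-processing can guarantee is $n^{-2}\alpha^{-4}+n^{-1}\alpha^{-1}$. The same holds for order-preserving post-processing. For unrestricted randomized post-processing the answer is $n^{-2}\alpha^{-4}+n^{-4/3}\alpha^{-2}+n^{-1}$. Thus, once $\alpha$ is polynomially larger than $n^{-1/3}$, an optimal method must both randomize and reorder predictions. The optimal algorithm exploits miscalibration that it can detect but cannot estimate, and uses the resulting gain to pay for coarse binning.

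## 1 Introduction

A provider of probabilistic forecasts usually recalibrates its model on held-out data before deployment. The expected calibration error (ECE) then goes down, but individual users can be worse off.

Feng, Qian and Tang (2025) supply a measure of this damage. Their informativeness gap $\mathrm{InfoGap}[\mu,\nu]$ is the most that any decision-maker with normalized payoffs loses when predictor $\mu$ is replaced by predictor $\nu$. In their Section 6.3 they compute the gap between raw and post-processed forecasts for six standard methods, and find that it is often substantial. They reduce it by regularizing the parametric methods, and suggest carrying the idea over to binning and other nonparametric steps. The following example shows where the damage comes from.

**Example 1.1.** A forecaster announces a 40% or a 50% chance of rain, each on half of the days. The true frequencies on those days are 35% and 65%, so the ECE is $0.1$. Pooling both forecasts at 50% makes the ECE zero. However, a user who takes a precaution whenever the forecast exceeds 45% now takes it every day, including the days on which it is not worthwhile. The informativeness gap from the raw forecaster to the pooled one is $0.15$.

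If the true frequencies were known, announcing them would remove all miscalibration and hurt nobody. With finitely many samples and many forecast values they cannot all be learned. The provider must then move some forecasts without knowing whether each move is right.

> *How much informativeness must be given up to reach a prescribed calibration error from $n$ samples? Can the usual kinds of post-processing achieve the optimum?*

### 1.1 Main Results

We answer both questions up to logarithmic factors, with no assumption on the predictor. We call the gap from the raw predictor to the post-processed one the *harm*. The target ECE $\alpha$ ranges from about $n^{-1/2}$ to a small constant.

**Deterministic and order-preserving post-processing.** Each of the six methods above outputs a deterministic map, with or without regularization. Our first result gives the limit of all such methods.

**Theorem 3.1 (Informal).** *The optimal harm of deterministic post-processing is $\tilde\Theta(n^{-2}\alpha^{-4}+n^{-1}\alpha^{-1})$. The same holds for post-processing that may be randomized but preserves the order of predictions.*

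**Randomized post-processing.** Our main result shows that dropping both restrictions gives a polynomial improvement, and determines its size.

**Theorem 4.1 (Informal).** *The optimal harm of arbitrary post-processing is $\tilde\Theta(n^{-2}\alpha^{-4}+n^{-4/3}\alpha^{-2}+n^{-1})$.*

| Target ECE | Deterministic or order-preserving | Unrestricted |
|---|---|---|
| $n^{-1/2}\lesssim\alpha\le n^{-1/3}$ | $n^{-2}\alpha^{-4}$ | $n^{-2}\alpha^{-4}$ |
| $n^{-1/3}\le\alpha\le n^{-1/6}$ | $n^{-1}\alpha^{-1}$ | $n^{-4/3}\alpha^{-2}$ |
| $n^{-1/6}\le\alpha$ | $n^{-1}\alpha^{-1}$ | $n^{-1}$ |

For instance, suppose the harm must be $\tilde O(1/n)$. A deterministic method then cannot guarantee ECE below $1/\mathrm{polylog}(n)$, while a randomized method reaches $n^{-1/6}$. Equivalently, the numbers of samples needed for ECE $\alpha$ and harm $\varepsilon$ in the two columns are
$$\tilde\Theta\big(\alpha^{-2}\varepsilon^{-1/2}+\alpha^{-1}\varepsilon^{-1}\big)\qquad\text{and}\qquad\tilde\Theta\big(\alpha^{-2}\varepsilon^{-1/2}+\alpha^{-3/2}\varepsilon^{-3/4}+\varepsilon^{-1}\big).$$

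**Where the exponent $4/3$ comes from.** Miscalibration can be detected at a much finer resolution than it can be estimated. In a window of width and mass about $n^{-1/3}$, detectable miscalibration yields a set of predictions whose relocation gains about $n^{-2/3}$. This is also the cost of binning the whole window. Hence each window either can be left alone or can pay for its own binning.

The difficulty is that every user must be compensated, including one whose decision threshold lies at the edge of the relocated set. We handle this by relocating predictions with probabilities that decay geometrically toward the edge.

For the lower bound, we hide a calibrated window of width about $n^{-1/3}$ inside a miscalibrated predictor. The learner cannot find the window, so it moves predictions there too. Nothing compensates a user whose threshold is at its center.

**Scope.** The bounds leave logarithmic gaps. The $n^{-1}$ lower bound uses the fact that the distribution of predictions is unknown, and we do not determine the rate for $\alpha\ge n^{-1/6}$ when it is known. Our other constructions work even when it is known.

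### 1.2 Related Work

**Comparing predictors.** The informativeness gap generalizes U-calibration (Kleinberg et al., 2023) and calibration decision loss (Hu and Wu, 2024). Feng et al. (2025) estimate it to accuracy $O(n^{-1/2})$. The harm in our theorems is smaller than this once $\alpha$ is polynomially larger than $n^{-3/8}$. Their threshold formula, which we use throughout, is related to the mixture representations of Schervish (1989) and Ehm et al. (2016).

**Recalibration for one loss.** The closest earlier tradeoff concerns online recalibration (Kuleshov and Ermon, 2017; Okoroafor et al., 2024). Hu, Tian and Yang (2026) obtain calibration error $O(n^{-1/3})$ and excess loss $O(n^{-2/3})$ in $n$ rounds for a fixed Lipschitz proper loss. They show that this pair is optimal for the squared loss. It is the point at which our two curves separate. Our setting is i.i.d., but we treat the whole curve and all tasks simultaneously, including discontinuous ones.

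Gibbs and Tibshirani (2025) prove an $n^{-2/5}$ lower bound for calibration combined with multiaccuracy. Our term $n^{-2}\alpha^{-4}$ comes from the conflict between resolution and calibration that drives both of these lower bounds, and we claim no novelty for that mechanism. To our knowledge, the other terms and the separation are new. Sun et al. (2023) and Li and Yang (2026) study recalibration under Brier risk.

**Recalibration for all losses.** Isotonic regression is optimal among monotone maps for all proper losses at once (Brümmer and du Preez, 2013). Hu, Tian and Yang (2024) and Gopalan et al. (2025) give finite-sample versions, and the latter also treat uniform-mass binning. Their benchmark includes the best constant decision, so their error cannot fall below order $n^{-1/2}$. Our benchmark is the raw predictor, which permits much smaller errors. Foster and Hart (2026) study online calibeating for proper scoring rules.

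**Testing versus estimation.** The advantage of detection over estimation, and the random-sign calculation in Lemma 4.3, are classical (Ingster and Suslina, 2003; Paninski, 2008). Lee et al. (2022) use these ideas to test calibration.

## 2 Preliminaries

### 2.1 Predictors and the Informativeness Gap

A *predictor* $\mu$ is the law of a prediction–outcome pair $(p,y)\in[0,1]\times\{0,1\}$. We write $\kappa(p)=\Pr[y=1\mid p]$ and $\mathrm{ECE}[\mu]=\mathbb E|\kappa(p)-p|$. The triangle inequality gives two facts that we use repeatedly.

- For disjoint sets $Z_k\subseteq[0,1]$, we have $\mathrm{ECE}[\mu]\ge\sum_k|\mathbb E[(y-p)\mathbf 1\{p\in Z_k\}]|$.
- If the prediction is constant on each event $E_k$ of a partition, then $\mathrm{ECE}[\mu]\le\sum_k|\mathbb E[(y-p)\mathbf 1_{E_k}]|$.

A decision task is *normalized* if the utility of each action differs by at most one between the two outcomes. The agent best responds to $p$ as if it were the true probability, with a fixed tie-breaking rule. Then $\mathrm{InfoGap}[\mu,\nu]$ is the supremum, over normalized tasks, of the expected utility under $\mu$ minus that under $\nu$. It satisfies the triangle inequality.

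**Lemma 2.1** (Feng et al., 2025, Theorem 4.1). *If $\mathbb E_\mu[y]=\mathbb E_\nu[y]$, then*
$$\mathrm{InfoGap}[\mu,\nu]=2\sup_{t\in[0,1]}\Big(\mathbb E_\mu[(t-y)\mathbf 1\{p\le t\}]-\mathbb E_\nu[(t-y)\mathbf 1\{p\le t\}]\Big).$$

Each expectation here is what they call the calibration-adjusted SCDF.

### 2.2 Learning a Post-processing

A *post-processing* $g$ is a Markov kernel on $[0,1]$. It draws a new prediction $q\sim g(\cdot\mid p)$, and $g\mu$ denotes the law of $(q,y)$. It is *deterministic* if $q$ is a function of $p$. It is *order-preserving* if $\Pr[q>t\mid p]$ is nondecreasing in $p$ for every $t$. Define
$$H(t)=\mathbb E\big[(y-t)(\mathbf 1\{p>t\}-\mathbf 1\{q>t\})\big].$$
The *contribution* of an event to $H(t)$ is this expectation restricted to the event. By Lemma 2.1,
$$\mathrm{InfoGap}[\mu,g\mu]=2\sup_tH(t)\ \ge\ 2\int_0^1H(t)\,dt=\mathbb E(q-y)^2-\mathbb E(p-y)^2.\tag{1}$$

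**Definition 2.1.** A learner receives $n$ independent samples from $\mu$, may toss coins, and outputs a post-processing $g$. It *achieves* $(\alpha,\varepsilon)$ if, for every $\mu$, with probability at least $0.9$,
$$\mathrm{ECE}[g\mu]\le\alpha\qquad\text{and}\qquad\mathrm{InfoGap}[\mu,g\mu]\le\varepsilon.$$
Let $\varepsilon_{\rm rand}(n,\alpha)$ be the infimum of the achievable $\varepsilon$. Define $\varepsilon_{\rm det}$ and $\varepsilon_{\rm ord}$ in the same way for learners whose output is deterministic or order-preserving, respectively.

All three quantities are nonincreasing in $\alpha$, and $\varepsilon_{\rm rand}$ is the smallest.

**Conventions.** Throughout, $n$ is sufficiently large and $L=\ln n$. The letters $c$ and $C$ denote small and large absolute constants, which may change between statements. Hats denote empirical quantities, and "w.h.p." means with probability $1-O(1/n)$. Our algorithms use at most five independent batches of $n$ samples. Replacing $n$ by $\lfloor n/5\rfloor$ changes only constants.

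**Lemma 2.2.** *There is an absolute constant $C_1\ge1$ such that each of the following holds with probability at least $1-n^{-10}$.*

*(a) For a fixed function $f$ of one sample, with $|f|\le1$ and $\Pr[f\ne0]\le m$,*
$$|\hat{\mathbb E}f-\mathbb Ef|\le C_1\big(\sqrt{mL/n}+L/n\big).$$

*(b) For all intervals $I$ and all $t\in[0,1]$, we have $\Pr[p\in I]\le2\hat\Pr[p\in I]+C_1L/n$ and*
$$\big|(\hat{\mathbb E}-\mathbb E)[(y-t)\mathbf 1\{p\in I\}]\big|\le C_1\Big(\sqrt{\hat\Pr[p\in I]\,L/n}+L/n\Big).$$

Part (a) is Bernstein's inequality. Part (b) is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1), applied to the sets $I\times\{0\}$ and $I\times\{1\}$.

## 3 The Harm of Deterministic and Order-Preserving Post-processing

**Theorem 3.1.** *Let $C\sqrt{L/n}\le\alpha\le c$ and $R_1=n^{-2}\alpha^{-4}+n^{-1}\alpha^{-1}$. Then both $\varepsilon_{\rm det}(n,\alpha)$ and $\varepsilon_{\rm ord}(n,\alpha)$ are $\Omega(R_1/L)$ and $O(L^2R_1)$.*

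Section 3.1 proves the upper bound with a map that is both deterministic and nondecreasing. Section 3.2 proves the lower bounds.

### 3.1 Proof of the Upper Bound in Theorem 3.1

The proof has two steps.

- Step 1 (Lemma 3.3) reduces the number of prediction values at a small cost.
- Step 2 (Lemma 3.4) applies isotonic regression with a penalty on movement.

Step 1 uses the following operation. Given a set $S\subseteq[u,v]$ of predictions, let $G(\tau)=\mathbb E[(y-u)\mathbf 1\{p\in S,\ p>\tau\}]$, and let $\hat\tau\in\mathbb R$ maximize $\hat G$. The *two-point rounding* of $S$ sends $p\in S$ to $u$ if $p\le\hat\tau$, and to $v$ otherwise.

**Lemma 3.2.** *Under two-point rounding, $S$ contributes zero to $H(t)$ for $t\notin[u,v)$. For $t\in[u,v)$ it contributes at most $2\sup_\tau|\hat G(\tau)-G(\tau)|+(v-u)\Pr[p\in S]$.*

*Proof.* No prediction crosses a threshold outside $[u,v)$. For $t\in[u,v)$, we have $q>t$ exactly when $p>\hat\tau$. Replacing $y-t$ by $y-u$ changes the contribution by at most $(v-u)\Pr[p\in S]$ and turns it into $G(t)-G(\hat\tau)$. Now use $\hat G(t)\le\hat G(\hat\tau)$. ∎

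**Lemma 3.3.** *Let $1\le B\le n/L$ be an integer. From one batch we can compute a nondecreasing map into a set $V$ with $|V|\le3B$, whose harm is $O\big(B^{-2}+\sqrt{L/(nB)}\big)$ w.h.p.*

*Proof.* Let $V$ consist of $0,1/B,\dots,1$ and the sample predictions of ranks $\lceil jn/B\rceil$ for $j=1,\dots,B$. Keep the points of $V$ fixed. Apply two-point rounding to each open interval between consecutive points of $V$.

Each such interval has length and empirical mass at most $1/B$. By Lemma 2.2(b), its true mass is $O(1/B)$ and $\sup|\hat G-G|=O(\sqrt{L/(nB)})$. At most one interval contributes at each $t$, so Lemma 3.2 gives the claim. ∎

**Lemma 3.4.** *Suppose the predictions lie in a known set $V$ with $|V|\le3B$, where $B\le n/L$. Let $0<\beta\le1$. From one batch we can compute a nondecreasing map that w.h.p. has ECE at most $\beta+O(\sqrt{BL/n})$ and harm $O(L/(n\beta))$.*

*Proof.* Among nondecreasing maps $z:V\to[0,1]$, choose one minimizing
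$$\hat{\mathbb E}\big[\tfrac12(z(p)-y)^2+\beta|z(p)-p|\big].$$

Let $S$ be a level set of $z$, with value $w$. Shifting $w$ slightly in either direction cannot improve the objective, so $|\hat{\mathbb E}[(w-y)\mathbf 1_S]|\le\beta\hat\Pr[S]$. If $w\in\{0,1\}$, the inequality for the infeasible direction holds automatically. Summing over level sets and using Lemma 2.2(b) and Cauchy–Schwarz gives the ECE bound.

Now fix $t$. The sets $\{v:v>t\}$ and $\{v:z(v)>t\}$ are nested. Suppose the second is larger, the other case being symmetric. Their difference $D=\{v:v\le t<z(v)\}$ is an interval of $V$.

If $D$ meets a level set with value $w$, it does so in an initial segment $A$, and $w>t\ge v$ for all $v\in A$. Lowering $z$ slightly on $A$ is feasible, so optimality gives $\hat{\mathbb E}[(w-y)\mathbf 1_A]\le-\beta\hat\Pr[A]$. Summing over these segments gives $\hat{\mathbb E}[(t-y)\mathbf 1_D]\le-\beta\hat\Pr[D]$. Therefore
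$$H(t)=\mathbb E[(t-y)\mathbf 1_D]\le-\beta\hat\Pr[D]+C_1\sqrt{\hat\Pr[D]L/n}+C_1L/n=O\big(L/(n\beta)\big).\qquad∎$$

Compose the two maps, with $\beta=\alpha/2$ and $B=\lfloor cn\alpha^2/L\rfloor$. The ECE is at most $\alpha$. By the triangle inequality, the harm is
$$O\big(L^2n^{-2}\alpha^{-4}+Ln^{-1}\alpha^{-1}\big).\tag{2}$$

### 3.2 Proof of the Lower Bound in Theorem 3.1

Our hard instances are built on the *sites* $x_i=\frac13+i\Delta$, for $i=1,\dots,B$, where $\Delta=\frac1{3B}$. The prediction is uniform on the sites, and we write $\kappa_i=\kappa(x_i)$.

**Definition 3.1.** A *sign prior* of amplitude $a\le1/20$ divides the sites into groups of size one or two. It draws an independent uniform sign $s_k\in\{-1,1\}$ for each group $k$. For $i$ in group $k$ it sets $\kappa_i=\kappa_i^0+a\,o_is_k$. Here $\kappa_i^0$ and $o_i\in\{-1,0,1\}$ are fixed, and $\kappa_i$ always lies in $[\frac14,\frac34]$. We write
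$$\lambda=na^2/B,\qquad\psi_k=\mathbb E[s_k\mid\text{sample}].$$

In the lower bounds, "conditionally" means given the sample and the learner's coins, which together fix $g$. If a learner achieves $(\alpha,\varepsilon)$, and under some prior its harm is at least $x$ with probability greater than $0.1$, then $\varepsilon\ge x$. The next two lemmas are proved in Appendix A.

**Lemma 3.5.** *Under a sign prior, the signs are conditionally independent. There is an absolute constant $C_2$ such that $\mathbb E|\psi_k|\le C_2\sqrt\lambda$ whenever $\lambda\le1$. If also $B\le n/L$, then w.h.p. $\max_k|\psi_k|\le C_2\sqrt{\lambda L}$.*

**Lemma 3.6.** *Under a sign prior, let $Z_k\subseteq[0,1]$ be disjoint intervals, one for each group. Put $d_k=\sum_{i\in\text{group }k}o_i\,g(Z_k\mid x_i)$. With conditional probability at least $0.99$,*
$$\mathrm{ECE}[g\mu]\ge\frac aB\sum_k(1-|\psi_k|)|d_k|-\frac{20a}{\sqrt B}.$$

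**Proposition 3.7.** *If $n^{-1/2}\le\alpha\le c/L$, then $\varepsilon_{\rm det}(n,\alpha)$ and $\varepsilon_{\rm ord}(n,\alpha)$ are $\Omega(1/(n\alpha L))$.*

*Proof.* Fix a learner achieving $(\alpha,\varepsilon)$. Let $a=5\alpha$ and $B=2\lceil(50C_2)^2na^2L\rceil$. Then $L\le B\le n/L$ if $c$ is small. Call the sample *diffuse* if $|\psi_k|\le0.02$ for all $k$. By Lemma 3.5, this holds w.h.p. under either prior below.

For a diffuse sample and weights $\omega_k\ge0$ that depend only on $g$, Markov's inequality applied to $\sum_k\omega_k(1+s_k)$ shows that, conditionally,
$$\Pr\Big[\sum_k\omega_ks_k\le\tfrac12\sum_k\omega_k\Big]\ge1-\frac{1.02}{1.5}=0.32.\tag{3}$$
The same holds with $-s_k$ in place of $s_k$.

*Deterministic maps.* Take $\kappa_i=x_i+a/2+as_i$. With probability $1-o(1)$ the average sign is at least $-1/4$. In that case, a map that raises no site has ECE at least $\mathbb E[y-q]\ge a/4>\alpha$. Hence, with probability at least $0.88$, the sample is diffuse and $g$ raises some site.

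Condition on such a sample and map. Let $i$ be the leftmost raised site, $t=x_i$, and $T=\{j>i:g(x_j)\le t\}$. Only $i$ and the sites in $T$ cross $t$, so
$$B\,H(t)=(t-\kappa_i)+\sum_{j\in T}(\kappa_j-t)\ge-\frac a2-as_i+a\sum_{j\in T}\Big(\frac12+s_j\Big).$$
By independence and (3), with conditional probability at least $0.49\cdot0.32>0.15$, we have $s_i=-1$ and the last sum is nonnegative. The harm is then at least $a/B$. Since $0.88\cdot0.15>0.1$, we get $\varepsilon\ge a/B$.

*Order-preserving kernels.* Pair the sites, and take $\kappa_{2k-1}=x_{2k-1}-as_k$ and $\kappa_{2k}=x_{2k}+as_k$. Put $t_j=x_{2j-1}$ for $j\le B/2$, and $t_{B/2+1}=1$. Define
$$u_j(i)=\Pr[q>t_j\mid p=x_i],\qquad \delta_{jk}=u_j(2k)-u_j(2k-1).$$
Order preservation gives $\delta_{jk}\ge0$ and $\sum_k\delta_{jk}\le1$.

Suppose $\delta_{jj}>0.9$ for all $j\le B/2$, and let $Z_j=(t_j,t_{j+1}]$. Then $u_j(2j)>0.9$, $u_j(2j-1)<0.1$ and $u_{j+1}(2j)<0.1$. So $g(Z_j\mid x_{2j})\ge0.8$ and $g(Z_j\mid x_{2j-1})\le0.1$. If the sample is diffuse, Lemma 3.6 shows that with conditional probability at least $0.99$ the ECE is at least $0.34a-20a/\sqrt B>\alpha$.

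Hence, with probability at least $0.88$, the sample is diffuse and some $j$ has $\delta_{jj}\le0.9$. Condition on such a sample and kernel. Each product $(x_i-t_j)(\mathbf 1\{i\ge2j\}-u_j(i))$ is nonnegative, so
$$B\,H(t_j)\ge\sum_i(\kappa_i-x_i)\big(\mathbf 1\{i\ge2j\}-u_j(i)\big)=a(1-\delta_{jj})s_j-a\sum_{k\ne j}\delta_{jk}s_k.$$
By (3), with conditional probability greater than $0.15$, we have $s_j=1$ and the last sum is at most $(1-\delta_{jj})/2$. The harm is then at least $a/(10B)$, so $\varepsilon\ge a/(10B)$. ∎

To finish Theorem 3.1 we use Proposition 4.4 below, which holds for all post-processings. Part (c) extends the bound $\Omega(1/(n\alpha L))$ to $\alpha>c/L$. Part (a) gives $\Omega(n^{-2}\alpha^{-4})$ for $\alpha\le cn^{-1/3}$, and for larger $\alpha$ this term is $O(1/(n\alpha))$. ∎

## 4 The Harm of Randomized Post-processing

**Theorem 4.1.** *Let $C\sqrt{L/n}\le\alpha\le c$ and $R_2=n^{-2}\alpha^{-4}+n^{-4/3}\alpha^{-2}+n^{-1}$. Then $\varepsilon_{\rm rand}(n,\alpha)$ is $\Omega(R_2/L)$ and $O(L^3R_2)$.*

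### 4.1 Proof of the Lower Bound in Theorem 4.1

The proof has three steps.

- Step 1 (Lemma 4.2) shows that calibration forces the learner to move almost every prediction.
- Step 2 (Lemma 4.3) shows that miscalibration can be erased from a region without the learner noticing.
- Step 3 (Proposition 4.4) finds a user who is hurt by the movement.

Let $\Pi$ be the sign prior $\kappa_i=x_i+as_i$, and let $Z_i=(x_i-\Delta/2,\,x_i+\Delta/2]$. Say that $g$ *pushes site $i$ up* if $\Pr[q>x_i+\Delta/2\mid p=x_i]\ge1/4$. Say that it *pushes site $i$ down* if $\Pr[q\le x_i-\Delta/2\mid p=x_i]\ge1/4$.

**Lemma 4.2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose $\alpha\le c_0a$, $\lambda\le c_0$ and $B\ge1/c_0$, and let a learner achieve $(\alpha,\varepsilon)$. Then, under $\Pi$:*

*(i) with probability at least $0.88$, we have $\frac1B\sum_ig(Z_i\mid x_i)\le0.01$;*

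*(ii) some fixed site is pushed in some fixed direction with probability at least $0.4$.*

*Proof.* By Lemma 3.5 and Markov's inequality, $\frac1B\sum_i|\psi_i|\le100C_2\sqrt\lambda$ with probability at least $0.99$. Combine this with Lemma 3.6 and the learner's ECE guarantee. With probability at least $0.88$,
$$\frac1B\sum_ig(Z_i\mid x_i)\le\frac\alpha a+100C_2\sqrt\lambda+\frac{20}{\sqrt B}.$$
This proves (i) for small $c_0$. On that event, at least $98\%$ of the sites have $g(Z_i\mid x_i)\le1/2$, and each of them is pushed in some direction. Averaging over sites and directions gives (ii), since $0.88\cdot0.49>0.4$. ∎

**Lemma 4.3.** *For a set $A$ of sites, let $\Pi^A$ be obtained from $\Pi$ by setting $\kappa_j=x_j$ for $j\in A$. Let $P$ and $P^A$ be the laws of the sample under the two priors. Then $\mathrm{KL}(P\,\|\,P^A)\le21|A|\lambda^2$.*

The proof is in Appendix B.

**Proposition 4.4.** *The following bounds hold.*

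*(a) If $n^{-1/2}\le\alpha\le cn^{-1/3}$, then $\varepsilon_{\rm rand}(n,\alpha)=\Omega(n^{-2}\alpha^{-4})$.*

*(b) If $n^{-1/3}\le\alpha\le cn^{-1/6}L^{-1/3}$, then $\varepsilon_{\rm rand}(n,\alpha)=\Omega(n^{-4/3}\alpha^{-2}L^{-1/6})$.*

*(c) If $\alpha\le c$, then $\varepsilon_{\rm rand}(n,\alpha)=\Omega(1/n)$.*

*Proof of (a).* Take $a=\alpha/c_0$ and $B=\lceil na^2/c_0\rceil$. Lemma 4.2 applies, and $a\le\Delta/10$ if $c$ is small. On the event in part (i), at least $99\%$ of the mass has $|q-\kappa(p)|\ge0.4\Delta$. By (1), the harm is then at least
$$\mathbb E(q-\kappa(p))^2-\mathbb E(p-\kappa(p))^2\ge0.99(0.4\Delta)^2-(0.1\Delta)^2\ge\Delta^2/10=\Omega(n^{-2}\alpha^{-4}).\qquad∎$$

*Proof of (b).* Let $M$ be a large absolute constant, and choose $c$ small in terms of $M$ and $c_0$. Set
$$a=\alpha/c_0,\qquad\rho=(L/n)^{1/3},\qquad B=\lceil M\rho n^2a^4\rceil,\qquad\eta=\tfrac1{100}\sqrt{B/n}.$$
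The range of $\alpha$ gives $Mn^{1/3}\le B\le n/L$, $\lambda\le1/M$ and $\rho B\ge M$. In particular, $\Delta\le\rho$ and Lemma 4.2 applies. Let $i$ be the site in part (ii), and suppose the direction is up. For the other direction, reverse the signs of $\eta$ and $\Delta/2$ in the definitions of $\kappa_i$ and $t$ below.

*The instance.* Let $A=\{j:|x_j-x_i|\le\rho\}$, so that $|A|\le6\rho B+1\le7\rho B$. Let $\Pi^*$ agree with $\Pi^A$, except that $\kappa_i=x_i-\eta$. Write $P^*$ for its sample law. By Lemma 4.3 and the $\chi^2$ bound on the KL divergence of Bernoulli laws,
$$\mathrm{KL}(P\,\|\,P^A)\le\frac{147\rho n^2a^4}{B}\le\frac{147}M,\qquad\mathrm{KL}(P^*\,\|\,P^A)\le\frac nB\cdot\frac{\eta^2}{x_i(1-x_i)}\le4.5\cdot10^{-4}.$$
By Pinsker's inequality, $P$ and $P^*$ are within total variation distance $0.05$.

The prior $\Pi^*$ is a sign prior with $o_j=0$ on $A$. By Lemma 3.5, w.h.p. every $j$ satisfies
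$$a|\psi_j|\le C_2a^2\sqrt{nL/B}\le C_2\rho/\sqrt M\le\rho/4.\tag{4}$$
Thus, with probability at least $0.34$ under $\Pi^*$, site $i$ is pushed up and (4) holds. Condition on such a sample and kernel.

*The harm.* Let $t=x_i+\Delta/2$ and $e_j=\mathbf 1\{x_j>t\}-\Pr[q>t\mid p=x_j]$. Then $B\,H(t)=\sum_j(\kappa_j-t)e_j$, and $(x_j-t)e_j=|x_j-t|\,|e_j|$.

The term for site $i$ is at least $\eta/4$, and the other terms from $A$ are nonnegative. Every $j\notin A$ has $|x_j-t|\ge\rho/2$. Hence
$$B\,H(t)\ge\frac\eta4+W,\qquad\text{where }W=\sum_{j\notin A}\Big(\frac\rho2|e_j|+as_je_j\Big).$$
Put $m=\sum_{j\notin A}|e_j|$. Conditionally, $W$ has mean at least $\rho m/4$ by (4), and variance at most $a^2m$. Chebyshev's inequality gives
$$\Pr\Big[W\le-\frac\eta8\Big]\le\frac{a^2m}{(\rho m/4+\eta/8)^2}\le\frac{8a^2}{\rho\eta}\le\frac{800}{\sqrt{ML}}\le0.01.$$
So with probability greater than $0.3$, the harm is at least
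$$\frac{\eta}{4B}=\frac1{400\sqrt{nB}}=\Omega(n^{-4/3}\alpha^{-2}L^{-1/6}).\qquad∎$$

*Proof of (c).* Take $a=1/20$ and $B=n^3$, and let $i$ be the site in Lemma 4.2(ii). Let $\mu_0$ be the calibrated predictor with $\kappa_j=x_j$ for all $j$. By Lemma 4.3, with $A$ the set of all sites, its sample law is within total variation distance $o(1)$ of $P$.

If the direction is up, put $y^*=0$ and $t=x_i+\Delta/2$. Otherwise put $y^*=1$ and $t=x_i-\Delta/2$. Let $\mu^*$ output $(x_i,y^*)$ with probability $1/(10n)$ and otherwise draw from $\mu_0$. This changes the sample law by at most $0.1$ in total variation. So under $\mu^*$, site $i$ is pushed in the same direction with probability at least $0.25$.

The calibrated component always contributes a nonnegative amount to $H(t)$. When the push occurs, the added atom contributes at least $\frac1{10n}\cdot\frac13\cdot\frac14$. ∎

The lower bound of Theorem 4.1 follows by cases.

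- For $\alpha\le cn^{-1/3}$, the first term of $R_2$ dominates, and we use (a).
- For $cn^{-1/3}\le\alpha\le cn^{-1/6}L^{-1/3}$, we have $R_2=O(n^{-4/3}\alpha^{-2})$. We use (b) at $\max\{\alpha,n^{-1/3}\}$ and monotonicity in $\alpha$.
- For larger $\alpha$, we have $R_2=O(L^{2/3}/n)$, and we use (c).

### 4.2 Proof of the Upper Bound in Theorem 4.1

Put $h=(L/n)^{1/3}$. Estimating the true frequency separately at each of $B$ prediction values gives ECE about $\sqrt{B/n}$. The next result does better when $B$ is well above $n^{1/3}$, with almost no harm.

**Proposition 4.5.** *Suppose the predictions lie in a known set $V$ with $|V|\le3B$, where $B\le n/L$. From four batches we can compute a randomized post-processing that w.h.p. has harm $O(1/n)$ and ECE*
$$O\big(Lh+(Lh)^{1/2}(BL/n)^{1/4}\big).$$

The proof has four steps.

- Step 1 (Lemma 4.6) computes scores that correlate weakly with the miscalibration.
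- Step 2 (Lemma 4.7) turns a detected correlation into a gain over a range of thresholds.
- Step 3 spends this gain on coarse rounding.
- Step 4 corrects the resulting predictions and bounds the ECE.

**Step 1: Scores.** For $v\in V$, write $m_v=\Pr[p=v]$ and $r_v=\mathbb E[(y-v)\mathbf 1\{p=v\}]$. From the first batch, compute
$$\bar m_v=2\hat m_v+C_1L/n,\qquad\sigma_v=2C_1\sqrt{\bar m_vL/n}.$$
Let $\tilde r_v$ and $\hat r_v$ be the empirical versions of $r_v$ in the second and third batches. The *score* $\xi_v$ is $\tilde r_v/(3\sigma_v)$, clipped to $[-1,1]$. Write $\xi_v^\pm=\max\{\pm\xi_v,0\}$. In the analysis, we measure miscalibration by
$$\phi_v=\min\{|r_v|,\ r_v^2/\sigma_v\}.$$

Divide $[0,1]$ into $\lceil1/h\rceil$ *blocks* of equal length, each of the form $[b_-,b_+)$, and add the point $1$ to the last block. For a block $I$, let
$$\gamma_I=5C_1h\Big(h+\sum_{v\in V\cap I}\bar m_v\Big).$$
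Since $\sum_v\bar m_v=O(1)$, we have
$$\sum_I\gamma_I=O(h),\qquad\sum_v\sigma_v=O\big(\sqrt{BL/n}\big).\tag{5}$$

**Lemma 4.6.** *W.h.p., the following hold for every block $I$ and every set $S$ of consecutive elements of $V\cap I$.*

*(i) For both choices of sign, $\big|\sum_{v\in S}\xi_v^\pm(\hat r_v-r_v)\big|+h\Pr[p\in I]\le\gamma_I$.*

*(ii) Two-point rounding of $S$ to $\{\min S,\max S\}$, computed from the third batch, contributes at most $\gamma_I$ to every $H(t)$.*

*(iii) $\sum_{v\in S}\xi_vr_v\ge\frac13\sum_{v\in S}\phi_v-\gamma_I$.*

The proof is in Appendix B. From now on, assume these conclusions. Fix a block $I$ with endpoints $b_-<b_+$, and write $\gamma=\gamma_I$ and $J=\lceil\log_2n\rceil$.

**Step 2: Relocation with almost no harm.** For a set $S$ of consecutive elements of $V\cap I$, define
$$\mathrm{Up}(S)=\sum_{v\in S}\xi_v^+\hat r_v,\qquad\mathrm{Down}(S)=-\sum_{v\in S}\xi_v^-\hat r_v.$$

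**Lemma 4.7.** *Suppose $\mathrm{Up}(S)\ge4J\gamma$. We can compute probabilities of sending each $v\in S$ to $b_+$, leaving it in place otherwise, such that the contribution of $S$ to $H(t)$ is:*

- *zero for $t\notin[b_-,b_+)$;*
- *at most $\gamma/n$ for all $t$;*
- *at most $-\gamma$ for $\max S\le t<b_+$.*

*If $\mathrm{Down}(S)\ge4J\gamma$, the same holds with destination $b_-$, and with the last range replaced by $b_-\le t<\min S$.*

*Proof.* List $S$ as $v_1<\dots<v_k$, and let $F(i)=\sum_{l\le i}\xi_{v_l}^+\hat r_{v_l}$ for $0\le i\le k$. For $j=0,\dots,J-1$, let $i_j$ be the *last* index with $F(i_j)\le4j\gamma$. Then $0\le i_0\le\dots\le i_{J-1}<k$. Send $v_l$ to $b_+$ with probability
$$\xi_{v_l}^+\sum_{j:\ i_j<l}2^{j-J}\ \le\ 1.$$

No threshold outside $[b_-,b_+)$ is crossed. Fix $t\in[b_-,b_+)$, and let $i$ be the number of elements of $S$ that are at most $t$. The contribution to $H(t)$ equals
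$$-\sum_{j:\ i_j<i}2^{j-J}\sum_{l=i_j+1}^{i}\xi_{v_l}^+\big(r_{v_l}-(t-v_l)m_{v_l}\big).$$
By Lemma 4.6(i), this is at most
$$\sum_{j:\ i_j<i}2^{j-J}\big(\gamma-F(i)+F(i_j)\big).\tag{6}$$

If the sum is empty, it is zero. Otherwise let $j^*$ be its largest index. Since $i>i_{j^*}$, we have $F(i)>4j^*\gamma$. So (6) is at most
$$\gamma\sum_{j\le j^*}2^{j-J}\big(1-4(j^*-j)\big).$$
For $j^*=0$ this is $2^{-J}\gamma\le\gamma/n$. For $j^*\ge1$ it is at most $\gamma\,(2^{j^*+1-J}-4\cdot2^{j^*-1-J})=0$.

If $t\ge\max S$, then $i=k$ and all $J$ indices occur in (6). Each has $F(k)-F(i_j)\ge4\gamma$. So (6) is at most $-3\gamma(1-2^{-J})\le-\gamma$.

For the downward statement, list $S$ in decreasing order and use the increments $-\xi_v^-\hat r_v$. Replace $\xi^+$ by $\xi^-$ in the probabilities, and let $i$ count the elements greater than $t$. The contribution is again bounded by (6). ∎

**Step 3: Spending the gain.** Scan $V\cap I$ from left to right, cutting it into segments. Close the current segment $S$ as soon as $\max\{\mathrm{Up}(S),\mathrm{Down}(S)\}\ge4J\gamma$. Call it an *up segment* if $\mathrm{Up}(S)\ge4J\gamma$, and a *down segment* otherwise. The scan ends with one unclosed segment, which may be empty.

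Let $U$ be the first up segment, or the unclosed segment if there is no up segment. Let $D$ be the segment just before $U$, which is necessarily a down segment. Put $D=\emptyset$ if $U$ comes first. This splits $V\cap I$ into four consecutive parts
$$S_{\rm left},\quad D,\quad U,\quad S_{\rm right}.$$
If $S_{\rm left}$ is nonempty, then $D$ is a down segment. If $S_{\rm right}$ is nonempty, then $U$ is an up segment. We post-process the block as follows.

1. Apply two-point rounding to $S_{\rm left}$ and to $S_{\rm right}$ separately, as in Lemma 4.6(ii).
2. If $U$ is an up segment, apply Lemma 4.7 to it with destination $b_+$. Otherwise leave it in place.
3. If $D$ is nonempty, apply Lemma 4.7 to it with destination $b_-$.

Rounding $S_{\rm right}$ contributes at most $\gamma$, and only at thresholds in $[\max U,b_+)$. At those thresholds $U$ contributes at most $-\gamma$. In the same way, $D$ pays for $S_{\rm left}$.

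The block therefore contributes at most $2\gamma/n$ at each threshold, and nothing outside $[b_-,b_+)$. After every block is processed, $\sup_tH(t)=O(1/n)$.

**Step 4: Final correction.** Partition the probability space, including the coins of Step 3, into the following events.

- The *pools*, at most six per block: two for each rounding and one for each relocation.
- For each $v$ in a set $D$ or $U$, the event $E_v$ that $p=v$ and the prediction is not selected for relocation.

On each of these events $E$, the current prediction is a constant $z_E$. Let $\kappa_E=\mathbb E[y\mid E]$, ignoring null events.

Run Step 3's post-processing on the fourth batch, and let $N_E$ be the number of samples falling in $E$. Form the interval of radius $\sqrt{6L/N_E}$ around their average outcome, or $[0,1]$ if $N_E=0$. Replace $z_E$ by the nearest point $z'_E$ of this interval.

By Hoeffding's inequality, w.h.p. every interval contains its $\kappa_E$. Then $z'_E$ lies between $z_E$ and $\kappa_E$. This correction never increases $H(t)$. Indeed, if $z_E\le t<z'_E$, it adds $\Pr[E](t-\kappa_E)\le0$, and the downward case is symmetric. So the harm remains $O(1/n)$.

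The ECE is at most the sum of the residuals $\Pr[E]\,|z'_E-\kappa_E|$. W.h.p., each residual satisfies
$$\Pr[E]\,|z'_E-\kappa_E|\le\min\Big\{\Pr[E]\,|z_E-\kappa_E|,\ O\big(\sqrt{\Pr[E]L/n}\big)\Big\}.\tag{7}$$
The second bound is trivial if $\Pr[E]\le CL/n$. Otherwise it follows from $N_E\ge n\Pr[E]/2$, which holds by Lemma 2.2(a).

Consider first the pools, together with the events $E_v$ for the last element of each $D$ and each $U$. There are at most $8\lceil1/h\rceil$ of these. By (7) and Cauchy–Schwarz, their residuals sum to $O(\sqrt{L/(nh)})=O(h)$.

Let $V'$ consist of the remaining elements of the sets $D$ and $U$. For $v\in V'$, the first bound in (7) is at most $|r_v|$. Let $S$ be a set $D$ or $U$ with its last element removed. The scan did not close at $S$, so
$$\sum_{v\in S}\xi_v\hat r_v=\mathrm{Up}(S)+\mathrm{Down}(S)<8J\gamma.$$
Lemma 4.6(i) and (iii) now give $\sum_{v\in S}\phi_v\le3(8J+3)\gamma$. Summing over blocks and using (5), we get $\sum_{v\in V'}\phi_v=O(Lh)$.

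Finally, $|r_v|\le\phi_v+\sqrt{\sigma_v\phi_v}$ by the definition of $\phi_v$. Cauchy–Schwarz and (5) give
$$\sum_{v\in V'}|r_v|=O\big(Lh+(Lh)^{1/2}(BL/n)^{1/4}\big).$$
This proves Proposition 4.5. ∎

*Proof of the upper bound in Theorem 4.1.* Let $C$ be a large constant. If $\alpha<CLh$, then $Ln^{-1}\alpha^{-1}\le CL^{7/3}n^{-4/3}\alpha^{-2}$, so the deterministic bound (2) suffices.

If $\alpha\ge CLh$, apply Lemma 3.3 and then Proposition 4.5, with
$$B=\Big\lfloor\frac nL\min\Big\{1,\ \frac{(\alpha/C)^4}{(Lh)^2}\Big\}\Big\rfloor.$$
The ECE is $O(\alpha/C)$, which is at most $\alpha$ for large $C$. Also $B\ge\lfloor1/h\rfloor$, so $B^{-2}=O(\sqrt{L/(nB)})$. By the triangle inequality, the total harm is
$$O\Big(\sqrt{\frac L{nB}}+\frac1n\Big)=O\Big(\frac Ln+\frac{L^{7/3}}{n^{4/3}\alpha^2}\Big).\qquad∎$$

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.5

The likelihood factors over groups, so the posterior is a product measure. Let $\Lambda_k$ be the log-likelihood ratio of $s_k=1$ to $s_k=-1$. Then $|\psi_k|=|\tanh(\Lambda_k/2)|\le|\Lambda_k|/2$.

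Given all the signs, $\Lambda_k$ is a sum of $n$ independent terms. A term is nonzero only if its sample falls in group $k$, which has probability at most $2/B$. The two candidate frequencies lie in $[\frac14,\frac34]$ and differ by at most $2a$. So each term has absolute value at most $8a$, and the KL divergence between the candidates, in either order, is at most $(2a)^2/(3/16)$.

Hence the mean of $\Lambda_k$ has absolute value at most $43\lambda$, and its variance is at most $128\lambda$. For $\lambda\le1$ this gives $\mathbb E|\psi_k|=O(\sqrt\lambda)$.

By Bernstein's inequality, $|\Lambda_k|=O(\lambda+\sqrt{\lambda L}+aL)$ with probability at least $1-n^{-10}$. If $B\le n/L$, then $aL\le\sqrt{\lambda L}$. A union bound over the groups finishes the proof. ∎

### A.2 Proof of Lemma 3.6

Fix $g$. Put $W_k=\mathbb E[(y-q)\mathbf 1\{q\in Z_k\}]$ and $X=\sum_k|W_k|$, viewed as functions of the signs. Then $\mathrm{ECE}[g\mu]\ge X$.

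We can write $W_k=A_k+(a/B)d_ks_k$, where $A_k$ depends only on the other signs. Each value of $s_k$ has conditional probability at least $(1-|\psi_k|)/2$. Since $|A+x|+|A-x|\ge2|x|$, the conditional mean of $|W_k|$ is at least $(1-|\psi_k|)\,a|d_k|/B$.

The intervals $Z_k$ are disjoint, so flipping one sign changes $X$ by at most $4a/B$. By the Efron–Stein inequality, the conditional variance of $X$ is at most $\frac14B(4a/B)^2=4a^2/B$. Chebyshev's inequality gives the claim. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.3

The sampled predictions have the same law under both priors. Given them, the outcome vectors at different sites are independent, and their laws differ only on $A$.

Consider a site $x$ in $A$ with $N$ samples, and put $u=a^2/(x(1-x))\le4.5a^2$. Compare the mixture over the sign at this site with $\mathrm{Bern}(x)^{\otimes N}$. The $\chi^2$ divergence satisfies
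$$1+\chi^2=\tfrac12\big((1+u)^N+(1-u)^N\big)\le\cosh(Nu)\le e^{N^2u^2/2}.$$
It is zero for $N\le1$. Since $\mathrm{KL}\le\ln(1+\chi^2)$, the site contributes at most $N(N-1)u^2$ for every $N$. Now use $\mathbb E[N(N-1)]\le n^2/B^2$ and sum over $A$. ∎

### B.2 Proof of Lemma 4.6

By Lemma 2.2(b), w.h.p. $m_v\le\bar m_v$ for all $v$. Condition on such a first batch. Lemma 2.2(a) then gives $|\tilde r_v-r_v|\le\sigma_v$ for all $v$, w.h.p.

Let $f$ be a fixed function with $|f|\le1$ that vanishes unless $p\in I$, and put $\bar m=\sum_{v\in V\cap I}\bar m_v$. Since $L/n=h^3$, Lemma 2.2(a) shows that with probability at least $1-n^{-10}$,
$$|\hat{\mathbb E}f-\mathbb Ef|\le C_1\big(h\sqrt{h\bar m}+h^3\big)\le\tfrac25\gamma_I.\tag{8}$$
Also $h\Pr[p\in I]\le\gamma_I/5$. We apply (8) to $O(n^3)$ functions in total, and take a union bound.

For (i), condition on the second batch and apply (8) in the third batch to $(y-p)\xi_p^\pm\mathbf 1\{p\in S\}$.

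For (ii), apply (8) in the third batch to $(y-\min S)\mathbf 1\{p\in S,\ p>\tau\}$ for each distinct cut $\tau$. Then use Lemma 3.2.

For (iii), call $v$ *small* if $|r_v|\le2\sigma_v$. If $v$ is not small, then $\tilde r_v$ has the sign of $r_v$ and $|\tilde r_v|\ge\sigma_v$. Hence $\xi_vr_v\ge|r_v|/3\ge\phi_v/3$.

If $v$ is small, then $|\tilde r_v|\le3\sigma_v$, so no clipping occurs. The sum of $\xi_vr_v$ over small $v\in S$ is therefore the second-batch average of
$$f(p,y)=(y-p)\,\frac{r_p}{3\sigma_p}\,\mathbf 1\{p\in S,\ p\text{ small}\}.$$
This function does not depend on the second batch and is bounded by $1$. Its mean is the sum of $r_v^2/(3\sigma_v)\ge\phi_v/3$ over small $v\in S$. Applying (8) proves (iii). ∎
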